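# A necessary and sufficient condition for piecewise-linear continuous-time recurrent neural networks to generate prescribed sequences of bipolar vectors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Takahashi et al. (2023) gave a sufficient condition for a continuous-time recurrent neural network (RNN) with a saturating piecewise-linear activation function to generate a prescribed sequence of bipolar vectors, assuming that all self-connections equal 2. This paper replaces it by a necessary and sufficient condition that is valid for every weight matrix. For $n$ neurons and $m$ transitions, the condition is the nonnegativity of $m$ explicit matrices together with $2m$ scalar inequalities, and it can be tested in $O(mn^2)$ operations. Next, it is shown that one of the three families of inequalities in the earlier design method can be omitted for periodic sequences if the starting vector may be chosen. Then, for every $n\ge5$, an RNN is constructed that cycles through $2\lfloor 7\cdot2^{n-3}/3\rfloor$ different bipolar vectors, more than half of all of them. Finally, convergence to a unique limit cycle is proved for a class of RNNs containing all those that satisfy the earlier condition, which answers a question left open by its authors.

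**Keywords:** Recurrent neural network; Piecewise-linear activation function; Bipolar vector; Sequence generation; Nonnegative matrix; Limit cycle

## 1. Introduction

Feedback allows a recurrent neural network (RNN) to produce a succession of patterns without any external input. Deciding which parameters produce which succession is a basic problem that goes back at least to Amari (1972). In continuous time, Yoneyama et al. (2001) used linear programming to design periodic outputs for networks with the sign activation function. Zhang et al. (2014) and Chossat and Krupa (2014) studied cycles stored in Hopfield-type networks with smooth activation functions.

The work closest to this paper is that of Takahashi et al. (2023), which extends Takahashi et al. (2005) and Takahashi and Minetoma (2008). It concerns the saturating activation function of cellular neural networks (Chua & Yang, 1988). Its main theorem states that three families of linear inequalities guarantee the generation of a given sequence when every diagonal weight is 2. It also exhibits realizable cycles of length $2n$ and gives a sufficient test for convergence to a limit cycle. The authors ask for a condition free of the diagonal assumption, for design methods based on it, and for further realizable sequences. They also suggest that their inequalities may always imply convergence to a single limit cycle.

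Two other lines of research are relevant. For networks with step activation functions, Glass and Pasternack (1978) proved that trajectories following a cyclic attractor of the hypercube approach either a unique limit cycle or the origin. Mestl et al. (1995) and Edwards (2000) developed the fractional-linear return maps of these networks and the cones on which they are defined. We borrow from this theory the matrix representation of such maps and the use of the Perron–Frobenius theorem. Its results do not apply directly here, because a switch now takes positive time and other neurons may leave saturation while it is under way.

The second line concerns long sequences. Chvátal and Goldsmith (2012) and Muscinelli et al. (2017) obtained period $2^n$ in synchronous discrete-time networks, where many neurons change at once. Kumar et al. (2026) constructed many robust cycles of superpolynomial period, also with synchronous updates. Šíma and Orponen (2001, 2003) simulated counters and general discrete networks by symmetric continuous-time networks with a saturating activation function. They use several units per simulated bit, so the simulated states form an exponentially small fraction of all patterns.

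This paper makes four contributions. First, we give a necessary and sufficient condition for sequence generation with no assumption on the weights (Theorem 1). It certifies sequences for which the earlier inequalities have no solution. Second, we give a linear design method that does without the third family of those inequalities (Theorem 2). Third, we realize cycles containing about $7/12$ of all bipolar vectors, which determines the maximum cycle length within a factor of two (Theorem 3). Finally, we prove the suggested convergence to a unique limit cycle (Theorem 4).

Lists in parentheses denote column vectors. Inequalities between vectors or matrices are entrywise. The identity matrix is $\boldsymbol I$ and the $i$-th unit vector is $\boldsymbol e_i$. Vectors with $n+1$ entries are indexed by $0,1,\dots,n$.

## 2. Network model and problem statement

We study the RNN
$$\dot{\boldsymbol x}=-\boldsymbol x+\boldsymbol W\boldsymbol f(\boldsymbol x)+\boldsymbol b,\tag{1}$$
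where $\boldsymbol f$ applies $f(x)=(|x+1|-|x-1|)/2$ to each entry, and $\boldsymbol W\in\mathbb R^{n\times n}$ and $\boldsymbol b\in\mathbb R^n$ are arbitrary. The right-hand side is Lipschitz, so trajectories exist and are unique. The output $\boldsymbol f(\boldsymbol x)$ equals a bipolar vector $\boldsymbol\alpha\in\{-1,1\}^n$ exactly on
$$\mathcal R_{\boldsymbol\alpha}=\{\boldsymbol x\mid \alpha_ix_i\ge1\text{ for all }i\}.$$
We call $y_i=\alpha_ix_i-1$ the *local coordinates* of this region. They identify it with the orthant $\boldsymbol y\ge\boldsymbol 0$.

Throughout, $S=\{\boldsymbol\alpha^0,\dots,\boldsymbol\alpha^m\}$ is a sequence of bipolar vectors in which $\boldsymbol\alpha^{k+1}$ arises from $\boldsymbol\alpha^k$ by flipping the single entry $i_k$. Repeated vectors are allowed. We call $S$ *periodic* if $\boldsymbol\alpha^m=\boldsymbol\alpha^0$, and in that case extend it periodically.

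**Definition 1.** A trajectory starting in $\mathcal R_{\boldsymbol\alpha^k}$ *makes step $k$* if there are times $0\le t'<t''$ such that its output equals $\boldsymbol\alpha^k$ on $[0,t']$, lies in the open segment between $\boldsymbol\alpha^k$ and $\boldsymbol\alpha^{k+1}$ on $(t',t'')$, and equals $\boldsymbol\alpha^{k+1}$ at $t''$. The RNN *generates* $S$ if every trajectory starting in $\mathcal R_{\boldsymbol\alpha^0}$ makes steps $0,\dots,m-1$ in succession. It generates $S$ *stepwise* if it generates every pair $\{\boldsymbol\alpha^k,\boldsymbol\alpha^{k+1}\}$. A sequence generated by some RNN is *realizable*.

Generation in this sense is the requirement of Problems 1 and 2 of Takahashi et al. (2023). Stepwise generation implies generation.

**Problem 1.** Given $S$, determine all $\boldsymbol W$ and $\boldsymbol b$ for which (1) generates $S$.

Define the *margins*
$$h_i(\boldsymbol\alpha)=\alpha_i(\boldsymbol W\boldsymbol\alpha+\boldsymbol b)_i-1=w_{ii}-1+\alpha_i\Big(\sum_{j\ne i}w_{ij}\alpha_j+b_i\Big),\qquad h_i^k=h_i(\boldsymbol\alpha^k).\tag{2}$$
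They are linear in $(\boldsymbol W-\boldsymbol I,\boldsymbol b)$. In this notation, Theorem 1 of Takahashi et al. (2023) says that the RNN generates $S$ if all $w_{ii}=2$ and, for $k=0,\dots,m-1$,
$$h^k_{i_k}<0,\tag{3}$$
$$h_i^k>0\quad(i\ne i_k),\tag{4}$$
$$h_i^k+h_i^{k+1}\ge0\quad(i\ne i_k).\tag{5}$$

## 3. Analysis

We first determine which initial states make one step, and then compose the steps.

### 3.1. One step

Fix $k$, and put
$$p=i_k,\qquad a=w_{pp}-1,\qquad c_k=-h_p^k,\qquad d_k=h_p^{k+1}=c_k+2a.$$
When $c_k,d_k>0$, define
$$s_k(t)=\frac{c_k}{2}\int_0^te^{ar}\,dr,\qquad \tau_k=\begin{cases}a^{-1}\ln(d_k/c_k),&a\ne0,\\ 2/c_k,&a=0,\end{cases}\qquad E_k=e^{\tau_k}.$$
The function $s_k$ increases from 0 to 1 on $[0,\tau_k]$ and satisfies
$$2\dot s_k=c_ke^{at}=(1-s_k)c_k+s_kd_k.\tag{6}$$
Set $G_p^k=0$ and
$$G_i^k(t)=\int_0^te^r\big[(1-s_k(r))h_i^k+s_k(r)h_i^{k+1}\big]\,dr\qquad(i\ne p),$$
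and let
$$g_i^k=G_i^k(\tau_k),\qquad \ell_i^k=\min_{0\le t\le\tau_k}G_i^k(t).$$
These numbers have closed forms, since the integral is elementary and its integrand changes sign at most once. If $h_i^k<0<h_i^{k+1}$, the minimum is attained where $s_k=h_i^k/(h_i^k-h_i^{k+1})$. Otherwise $\ell_i^k=\min\{0,g_i^k\}$. Finally, define
$$\boldsymbol P_k=\boldsymbol I+\frac1{c_k}\begin{bmatrix}1\\ \boldsymbol h^k\end{bmatrix}\boldsymbol e_p^{\mathrm T},\qquad \boldsymbol Q_k=\begin{bmatrix}E_k&\boldsymbol 0^{\mathrm T}\\ \boldsymbol g^k&\boldsymbol I\end{bmatrix},\qquad \boldsymbol L_k=\begin{bmatrix}\boldsymbol\ell^k&\boldsymbol I\end{bmatrix}.$$
The first two matrices have order $n+1$, and the third is $n\times(n+1)$.

**Lemma 1.** *The trajectory starting at the point of $\mathcal R_{\boldsymbol\alpha^k}$ with local coordinates $\boldsymbol y$ makes step $k$ if and only if*
$$c_k>0,\qquad d_k>0,\qquad \boldsymbol L_k\boldsymbol P_k(1,\boldsymbol y)\ge\boldsymbol 0.$$
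*In that case the duration $t''$ of the step and the local coordinates $\boldsymbol y^+$ of its end point in $\mathcal R_{\boldsymbol\alpha^{k+1}}$ satisfy*
$$e^{t''}(1,\boldsymbol y^+)=\boldsymbol Q_k\boldsymbol P_k(1,\boldsymbol y).\tag{7}$$

**Proof.** Write $y_i(t)=\alpha_i^kx_i(t)-1$. Consider the *frozen system* obtained from (1) by replacing $f(x_i)$ with $\alpha_i^k$ for all $i\ne p$. By uniqueness, its solution agrees with the true trajectory as long as either of them satisfies $y_i(t)\ge0$ for all $i\ne p$.

In the frozen system, $y_p$ obeys a scalar autonomous Lipschitz equation. Its right-hand side is $-y_p-c_k$ for $y_p\ge0$ and $ay_p-c_k$ for $-2\le y_p\le0$. A step requires $y_p$ to pass from $0$ to $-2$. The derivative of a nonconstant solution of such an equation never vanishes, so its values $-c_k$ and $-d_k$ at these two points must be negative. Hence $c_k,d_k>0$ is necessary, and we assume it from now on.

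Until $y_p$ reaches 0, the frozen solution satisfies $e^t\boldsymbol y(t)=\boldsymbol y+(e^t-1)\boldsymbol h^k$. This phase ends at the time $t'$ with $e^{t'}=1+y_p/c_k$, and
$$e^{t'}(1,\boldsymbol y(t'))=\boldsymbol P_k(1,\boldsymbol y).\tag{8}$$
For $0\le t\le\tau_k$ we then have $y_p(t'+t)=-2s_k(t)$, and the frozen output is $(1-s_k(t))\boldsymbol\alpha^k+s_k(t)\boldsymbol\alpha^{k+1}$. Thus $\dot y_i=-y_i+(1-s_k)h_i^k+s_kh_i^{k+1}$ for $i\ne p$, which gives
$$e^ty_i(t'+t)=y_i(t')+G_i^k(t).\tag{9}$$

The true trajectory makes the step exactly when the frozen solution has $y_i\ge0$ on $[0,t'+\tau_k]$ for all $i\ne p$. Each $y_i$ starts nonnegative and is monotone on $[0,t']$, so only the second phase needs to be checked. By (9), the requirement is $y_i(t')+\ell_i^k\ge0$. By (8), this is the stated matrix inequality, whose $p$-th row is trivial. Equations (8) and (9) at $t=\tau_k$, together with $y_p^+=0$, give (7). □

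For $i\ne p$ we can write
$$g_i^k=(E_k-1)\big[(1-\theta_k)h_i^k+\theta_kh_i^{k+1}\big],\qquad \theta_k=\frac{1}{E_k-1}\int_0^{\tau_k}e^ts_k(t)\,dt\in(0,1).\tag{10}$$
The next lemma explains the role of the diagonal value 2.

**Lemma 2.** *The number $\theta_k-1/2$ has the sign of $2-w_{pp}$, and is zero when $w_{pp}=2$. If $w_{pp}<2$, then $\theta_k/(1-\theta_k)\le E_kc_k/d_k$.*

**Proof.** Use $s=s_k(t)$ as the variable of integration. By (6), $e^t\,dt=(2/c_k)\,\omega(s)\,ds$ with $\omega(s)=e^{(2-w_{pp})t}$. So $\theta_k$ is the mean of $s\in[0,1]$ under a density proportional to $\omega$. This density is increasing, constant or decreasing according as $w_{pp}<2$, $w_{pp}=2$ or $w_{pp}>2$, which proves the first claim. If $w_{pp}<2$, then $1\le\omega\le\omega(1)=E_kc_k/d_k$. The second claim follows from $\theta_k/(1-\theta_k)=\int_0^1 s\omega\,ds\big/\int_0^1(1-s)\omega\,ds$. □

### 3.2. General case

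Let $\boldsymbol M_0=\boldsymbol I$ and $\boldsymbol M_{k+1}=\boldsymbol Q_k\boldsymbol P_k\boldsymbol M_k$. The following theorem solves Problem 1.

**Theorem 1.** *For arbitrary $\boldsymbol W$ and $\boldsymbol b$, the RNN (1) generates $S$ if and only if*
$$h_{i_k}^k<0<h_{i_k}^{k+1}\qquad\text{and}\qquad \boldsymbol L_k\boldsymbol P_k\boldsymbol M_k\ge\boldsymbol 0\tag{11}$$
*for $k=0,\dots,m-1$. It generates $S$ stepwise if and only if, for these $k$ and all $i\ne i_k$,*
$$h_{i_k}^k<0<h_{i_k}^{k+1},\qquad h_i^k\ge0,\qquad(1-\theta_k)h_i^k+\theta_kh_i^{k+1}\ge0.\tag{12}$$

**Proof.** The inequalities $c_k,d_k>0$ are necessary by Lemma 1, so assume them. Consider the trajectory starting in $\mathcal R_{\boldsymbol\alpha^0}$ with local coordinates $\boldsymbol y$. If it completes steps $0,\dots,k-1$ at time $t_k$, with local coordinates $\boldsymbol y^k$, then (7) gives
$$e^{t_k}(1,\boldsymbol y^k)=\boldsymbol M_k(1,\boldsymbol y).\tag{13}$$
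By Lemma 1, it also makes step $k$ if and only if $\boldsymbol L_k\boldsymbol P_k\boldsymbol M_k(1,\boldsymbol y)\ge\boldsymbol 0$. By induction, it makes all the steps if and only if these inequalities hold for all $k$. An affine function is nonnegative on the whole orthant exactly when all its coefficients are nonnegative. This proves the first statement.

Now apply the first statement to a single pair. Row $i_k$ of $\boldsymbol L_k\boldsymbol P_k$ is zero. Any other row $i$ has the entries $\ell_i^k$, $(\ell_i^k+h_i^k)/c_k$ and $1$ in columns $0$, $i_k$ and $i$, and zeros elsewhere. Since $\ell_i^k\le0$, this row is nonnegative if and only if $\ell_i^k=0$ and $h_i^k\ge0$. When $h_i^k\ge0$ we have $\ell_i^k=\min\{0,g_i^k\}$, and (10) gives (12). □

Both $\boldsymbol P_k$ and $\boldsymbol Q_k$ differ from $\boldsymbol I$ by a matrix of rank one. Testing (11) therefore takes $O(mn^2)$ real arithmetic operations and comparisons, and $O(mn)$ evaluations of $\exp$ and $\ln$.

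**Corollary 1.** *Conditions (3)–(5) imply stepwise generation whenever all $w_{ii}\ge2$, and the constant 2 cannot be lowered. If all $w_{ii}=2$, stepwise generation is equivalent to (3), (5) and the non-strict form of (4).*

**Proof.** If $w_{pp}\ge2$, then $d_k>c_k$ and $\theta_k\le1/2$, with $\theta_k=1/2$ when $w_{pp}=2$. The last expression in (12) equals $(1-2\theta_k)h_i^k+\theta_k(h_i^k+h_i^{k+1})$. This proves the implication and the equivalence. If $w_{pp}<2$, take $n=2$, $m=1$ and parameters with $c_0,d_0>0$ and $h_i^0=-h_i^1>0$ for $i\ne p$. Then (3)–(5) hold, but (12) fails because $\theta_0>1/2$. □

Condition (11) allows several margins to be negative at once, provided that the correct neuron always completes its flip first. This enlarges the class of sequences that can be certified, even when all $w_{ii}=2$.

**Example 1.** Let $\boldsymbol\alpha^0=(-1,1,1)$ and $(i_0,\dots,i_5)=(2,3,2,1,2,3)$. For any parameters, $h_3^0-h_3^1=2w_{32}$ and $h_3^4-h_3^5=-2w_{32}$. Conditions (3) and (4) would make both differences positive, and so would (12). Hence neither system has a solution, whatever the diagonal. Now take
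$$\boldsymbol W=\begin{bmatrix}2&1&-1\\-2&2&-2\\1.05&0.05&2\end{bmatrix},\qquad \boldsymbol b=\begin{bmatrix}0\\-2\\0.05\end{bmatrix},$$
for which
$$[\boldsymbol h^0\ \cdots\ \boldsymbol h^6]=\begin{bmatrix}1&3&1&-1&3&1&-1\\-1&3&-1&3&-1&3&7\\0.05&-0.05&2.05&1.95&-0.15&-0.05&2.05\end{bmatrix}.$$
Every step except step 4 satisfies (12). Step 2 ends with local coordinates of the form $(y_1,0,y_3)$. Since $E_3=E_4=3$, $\boldsymbol g^3=(0,2,1.8)$ and $\boldsymbol\ell^4=(0,0,-0.2)$, we obtain
$$\boldsymbol L_4\boldsymbol P_4\boldsymbol Q_3\boldsymbol P_3(1,y_1,0,y_3)=(6+15y_1,\ 0,\ 0.5+1.4y_1+y_3)\ge\boldsymbol 0.$$
Thus this RNN generates $S$.

## 4. Design

Condition (11) is nonlinear in the parameters. For design we use the linear *sign system*
$$h^k_{i_k}<0<h_{i_k}^{k+1},\qquad h_i^k>0\quad(i\ne i_k),\qquad k=0,\dots,m-1.\tag{14}$$
When all $w_{ii}=2$, it consists of (3) and (4) alone. With a free diagonal it is homogeneous in $(\boldsymbol W-\boldsymbol I,\boldsymbol b)$ and splits by rows into $n$ linear feasibility problems. It is feasible whenever some RNN generates $S$ stepwise: by (12), it suffices to increase all diagonal weights slightly.

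A solution of (14) need not generate $S$. The next theorem shows how to convert it into an RNN that does. Put
$$K=\{k\mid 0\le k<m,\ i_k=i_0,\ \alpha^k_{i_0}=\alpha^0_{i_0}\}.$$

**Theorem 2.** *If (14) has a solution with $c_0\le c_k$ for all $k\in K$, then $S$ is realizable. The RNN can be chosen so that every trajectory from $\mathcal R_{\boldsymbol\alpha^0}$ ends step $k$ with $|x_i|>1$ for all $i\ne i_k$. In particular, every periodic sequence for which (14) is feasible is realizable when started from a suitable one of its vectors.*

**Proof.** For the given solution, let $\gamma$ be the smallest of the margins that (14) requires to be positive, and let $\Gamma=2\max_{i,k}|h_i^k|$. Put
$$\eta_k=\frac12\Big(\frac{\gamma}{3\Gamma}\Big)^k,\qquad\lambda=\frac{8\Gamma}{\gamma^2\eta_m}.$$
Let $q=i_0$ and $0<\epsilon\le c_0$. Add $(c_0-\epsilon)/2$ to $w_{qq}$ and $\alpha_q^0(c_0-\epsilon)/2$ to $b_q$. This increases $h_q(\boldsymbol\alpha)$ by $c_0-\epsilon$ when $\alpha_q=\alpha_q^0$, and changes no other margin. By the assumption on $K$, (14) still holds. Then multiply $\boldsymbol W-\boldsymbol I$ and $\boldsymbol b$ by $\lambda$.

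From now on, margins refer to the resulting RNN. They have absolute value at most $\lambda\Gamma$, and those required to be positive are at least $\lambda\gamma$. Moreover $c_0=\lambda\epsilon$, while $d_0$ does not depend on $\epsilon$. By (6),
$$\tau_0=\int_0^1\frac{2\,ds}{(1-s)\lambda\epsilon+sd_0}\to\infty\qquad(\epsilon\to0).$$
Fix $\epsilon$ so that $1-e^{-\tau_0}\ge\eta_0$.

Consider the frozen solution for step $k$ from a point of $\mathcal R_{\boldsymbol\alpha^k}$, and suppose that its duration $t''=t'+\tau_k$ satisfies
$$1-e^{-t''}\ge\eta_k.\tag{15}$$
Put $s=0$ on $[0,t']$ and $s=s_k(t-t')$ afterwards. For $i\ne i_k$,
$$\frac{d}{dt}(e^ty_i)=e^t\big[(1-s)h_i^k+sh_i^{k+1}\big]\ge\lambda e^t(\gamma-2\Gamma s).\tag{16}$$
Also, by (6),
$$\int_0^{t''}s\,dt=\int_0^1\frac{2s\,ds}{(1-s)c_k+sd_k}\le\frac2{d_k}\le\frac{2}{\lambda\gamma}.$$
Integrating (16), we obtain
$$y_i(t'')\ge\lambda\gamma\eta_k-\frac{4\Gamma}{\gamma}\ge\frac{\lambda\gamma\eta_k}2>0.$$
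The bracket in (16) is initially positive and changes sign at most once. Hence $e^ty_i$ takes its minimum at an end point, and $y_i\ge0$ throughout. The true trajectory therefore makes step $k$.

If $k+1<m$, the first phase of step $k+1$ has a duration $t'$ with
$$1-e^{-t'}=\frac{y_{i_{k+1}}}{y_{i_{k+1}}+c_{k+1}}\ge\frac{\gamma\eta_k}{\gamma\eta_k+2\Gamma}\ge\eta_{k+1},$$
where we used $i_{k+1}\ne i_k$, a consequence of (14). Thus (15) passes from $k$ to $k+1$. It holds for $k=0$ from every initial point, which proves the first two statements. For the last one, start the cycle at an index $k\in K$ that minimizes $c_k$. □

The constants in this proof are not optimized, and the weights they give can be very large. The next example shows that omitting (5) admits new sequences.

**Example 2.** Let $\boldsymbol\alpha^0=(1,-1,-1,1)$ and $(i_0,\dots,i_{10})=(1,4,3,1,4,2,3,1,4,3,4)$. For any parameters,
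$$\tfrac12(h_4^0+h_4^1)-h_4^8=w_{41}-2w_{42},\qquad \tfrac12(h_4^3+h_4^4)-h_4^{10}=2w_{42}-w_{41}.$$
Conditions (3) and (5) would make both quantities positive, so they have no solution. On the other hand,
$$\boldsymbol W=\begin{bmatrix}2&-1&2&0\\1&4&1&1\\0&-1&2&-2\\2&1&2&2\end{bmatrix},\qquad\boldsymbol b=\begin{bmatrix}-1\\1\\1\\1\end{bmatrix}$$
give the following margins.

| $k$ | 0 | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 | 11 |
|---|---|---|---|---|---|---|---|---|---|---|---|---|
| $h_1^k$ | −1 | 3 | 3 | −1 | 3 | 3 | 1 | −3 | 5 | 5 | 1 | 1 |
| $h_2^k$ | 1 | 3 | 5 | 3 | 1 | −1 | 7 | 5 | 3 | 1 | 3 | 5 |
| $h_3^k$ | 1 | 1 | −3 | 5 | 5 | 1 | −1 | 3 | 3 | −1 | 3 | −1 |
| $h_4^k$ | 1 | −3 | 5 | 1 | −3 | 5 | 7 | 3 | −1 | 3 | −1 | 3 |

These satisfy (14), with $K=\{0,7\}$ and $c_0<c_7$. By Theorem 2, $S$ is realizable.

## 5. Realizable sequences containing most bipolar vectors

A cycle without repetitions has at most $2^n$ steps. The next theorem shows that this order of magnitude is attained without hidden neurons.

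**Theorem 3.** *For every $n\ge5$ there is a periodic sequence $S$ with*
$$m=2\left\lfloor\frac{7\cdot2^{n-3}}{3}\right\rfloor>\frac7{12}\,2^n-2>2^{n-1}$$
*pairwise different vectors $\boldsymbol\alpha^0,\dots,\boldsymbol\alpha^{m-1}$ that is generated stepwise by an RNN with $n$ neurons. The RNN has explicit rational weights, $\boldsymbol b=\boldsymbol 0$ and $w_{ii}=2$.*

**Proof.** See Appendix A.1.

The sequence is built as follows. Put $N=n-3$, and name the neurons $1,\dots,N,A,B,C$. A word in these letters lists neurons to be flipped, from left to right. Let $F_0$ be the empty word, let $F_1$ be the one-letter word $1$, and put
$$F_j=F_{j-1}\,F_{j-2}\,F_{j-2}\;j\qquad(j\ge2).\tag{17}$$
Cut $F_NF_N$ before every letter 1 and every letter 2, and call the pieces *runs*. A run is *odd* if it starts with 1 and *even* if it starts with 2. Replace each odd run $\rho$ by $\rho ABC$ and each even run $\rho$ by $B\rho CBC$. The sequence $S$ is obtained by applying the resulting word to $\boldsymbol\alpha^0=(1,\dots,1)$. For $n=5$, the word is $1ABC\,B2CBC$ written twice.

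The neurons $A,B,C$ start runs and acknowledge their completion, like the handshake signals of an asynchronous circuit. As in the synchronous construction of Chvátal and Goldsmith (2012), the cycle is invariant under a change of all signs.

## 6. Convergence of state trajectories for periodic sequences

By (13), the return map of an RNN generating a periodic sequence is represented by the single matrix $\boldsymbol M_m$. This lets us adapt the Perron–Frobenius argument of Glass and Pasternack (1978).

**Theorem 4.** *Let the RNN (1) generate a periodic sequence $S$. Assume at least one of the following.*

*(a) It generates $S$ stepwise.*

*(b) The trajectory starting at the point $\boldsymbol x=\boldsymbol\alpha^0$ ends step $m-1$ with $|x_i|>1$ for all $i\ne i_{m-1}$.*

*Then all trajectories starting in $\mathcal R_{\boldsymbol\alpha^0}$ converge to the same limit cycle, and their successive return points converge geometrically.*

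**Proof.** See Appendix A.2.

By Corollary 1, case (a) contains every RNN satisfying the condition of Takahashi et al. (2023), including those with equality in (5). Their convergence test is therefore never needed. Case (a) also covers Theorem 3, and case (b) covers the designs of Theorem 2.

## 7. Conclusions

We have determined exactly which RNNs of the form (1) generate a prescribed sequence of bipolar vectors, with no restriction on the weights. We have also obtained a linear design method that reaches more sequences than the earlier one, cycles containing more than half of all bipolar vectors, and convergence to a unique limit cycle for every RNN that generates a periodic sequence stepwise.

Three questions remain. Theorem 1 characterizes parameters, and we have no purely combinatorial description of the realizable sequences. We do not know whether the constant $7/12$ can be raised to 1. Finally, Theorem 4 does not cover the boundary case in which both (a) and (b) fail.

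## Appendix. Proofs

### A.1. Proof of Theorem 3

For a bipolar vector $\boldsymbol\alpha$, let $\nu$ be the least $j\le N$ with $\alpha_j\ne\alpha_1$, and let $\nu=N+1$ if there is none. For $\sigma=\pm1$, define the following functions of $\boldsymbol\alpha$:
$$Z(\sigma)=\sigma\sum_{j=1}^N2^{-j}\alpha_j-\frac13,\qquad D(\sigma)=\sum_{j=1}^N(-4)^{-j}(1-\sigma\alpha_j)+2(-4)^{-N-1}.$$
Both have absolute value less than $4/3$. The second uses the standard encoding of a decision list by geometric weights. The first nonzero term of $D(\alpha_1)$ is $2(-4)^{-\nu}$, and the later terms total less than $\frac23 4^{-\nu}$ in absolute value. Hence
$$\tfrac43\,4^{-\nu}<(-1)^\nu D(\alpha_1)<\tfrac83\,4^{-\nu}.\tag{A.1}$$

**Lemma 3.** *Apply $F_NF_N$ to $(1,\dots,1)$. The walk returns to its starting point and has the following properties.*

1. *Just before a letter $j\ge2$, we have $\nu=j$.*
2. *Just after a letter $j$, either the run ends and $\nu=j+1$, or it continues with the letter $j+2$ and $\nu=j+2$.*
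3. *Just before a letter 1 we have $Z(\alpha_1)>0$, and just before a letter 2 we have $Z(\alpha_1)<0$.*

**Proof.** Call each occurrence of a word $F_j$, $j\ge1$, in the recursive expansion (17) a *block*. By upward induction, $F_j$ contains each of $1,\dots,j$ an odd number of times, and contains $j$ only as its last letter. So the walk is closed. By downward induction, every block $F_j$ starts with $\alpha_1=\dots=\alpha_j$. Every letter $j$ is the last letter of a block $F_j$. Just before it, the entries $1,\dots,j-1$ are reversed relative to the start of the block and the entry $j$ is not. This proves property 1.

For property 2, consider the block $F_j$ that has just ended.

- If it is the first factor of $F_{j+1}$, then $\nu=j+1$. The next letter is 1 when $j\ge2$, and 2 when $j=1$.
- If it is the second factor of $F_{j+2}$, the entries $1,\dots,j$ have been reversed twice and the entry $j+1$ once. So $\nu=j+1$, and the next letter is 1.
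- If it is the third factor of $F_{j+2}$, the entries $1,\dots,j+1$ are reversed and the entry $j+2$ is not. So $\nu=j+2$, and the next letter is $j+2$.
- If it is one of the two blocks $F_N$, then $\nu=N+1$ and the run ends.

For property 3, put $z_j=\sum_{l=j}^N2^{j-l}\alpha_l$. Then $|z_j|<2$ and $z_{j-1}=\alpha_{j-1}+z_j/2$. We claim that $\alpha_jz_j>2/3$ from the start of any block $F_j$ until just before its last letter. This is clear for $j=N$. Suppose it holds for a block $F_j$. In the first factor, before its last letter, $\alpha_{j-1}=\alpha_j$, so $\alpha_{j-1}z_{j-1}>1$. After the first factor and before the letter $j$, we have $\alpha_{j-1}=-\alpha_j$, so
$$0<\alpha_{j-1}z_{j-1}=1-\alpha_jz_j/2<2/3.\tag{A.2}$$
For $j\ge3$ this gives $\alpha_{j-2}z_{j-2}\ge1-|z_{j-1}|/2>2/3$ in the second and third factors. The claim follows by downward induction.

Since $2Z(\alpha_1)=\alpha_1z_1-2/3$, the claim for $j=1$ and (A.2) for $j=2$ give property 3. □

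By property 2, odd runs have the form $1,3,5,\dots$ and even runs have the form $2,4,6,\dots$.

*The network.* Put $\Delta_{ij}=(1-\alpha_i\alpha_j)/2$, which is 1 if $\alpha_i\ne\alpha_j$ and 0 otherwise. Define
$$\begin{aligned}
H_1&=3(\Delta_{1B}+\Delta_{1C})-Z(\alpha_1),\\
H_A&=3(1-\Delta_{A1})-D(-\alpha_A),\\
H_B&=3(2\Delta_{B1}-3\Delta_{BA}+3\Delta_{BC})+Z(\alpha_B),\\
H_C&=3(3-3\Delta_{CB}-\Delta_{C1})+D(\alpha_C),
\end{aligned}$$
and, for $2\le j\le N$,
$$H_j=-\frac12+\sum_{l=1}^{j-1}(1-\Delta_{jl})+\Delta_{jB}+\begin{cases}\Delta_{jA}+\Delta_{jC},&j\text{ odd},\\2-\Delta_{jA}-\Delta_{jC},&j\text{ even}.\end{cases}$$
Each $H_i$ has the form $\beta_i+\alpha_i\sum_{j\ne i}u_{ij}\alpha_j$ with rational coefficients, where $\beta_i$ is the average of $H_i$ over all bipolar vectors. For $2\le j\le N$ we have $\beta_j=(j+1)/2$. The first terms of $H_1,H_A,H_B,H_C$ have averages $3,3/2,3,3$, all greater than $4/3$. Thus every $\beta_i$ is positive. Set
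$$w_{ii}=2,\qquad w_{ij}=u_{ij}/\beta_i\quad(j\ne i),\qquad\boldsymbol b=\boldsymbol 0.$$
Then $h_i=H_i/\beta_i$. By Corollary 1, it suffices to verify (3)–(5) with $H_i$ in place of $h_i$.

*Conditions (3) and (4).* The vectors of $S$ fall into five types. The table gives the first terms of $H_1,H_A,H_B,H_C$, that is, their values without $Z$ and $D$.

| Type | $\alpha_1\cdot(\alpha_A,\alpha_B,\alpha_C)$ | $H_1$ | $H_A$ | $H_B$ | $H_C$ |
|---|---|---|---|---|---|
| I | $(1,1,1)$ | 0 | 3 | 0 | 9 |
| II | $(-1,-1,-1)$ | 6 | 0 | 6 | 6 |
| III | $(1,-1,1)$ | 3 | 3 | 6 | 0 |
| IV | $(1,-1,-1)$ | 6 | 3 | −3 | 6 |
| V | $(1,1,-1)$ | 3 | 3 | 9 | −3 |

A word $\rho ABC$ passes through the types I, II, …, II, IV, V, I. A word $B\rho CBC$ passes through I, III, …, III, IV, V, I. Together with Lemma 3, this shows that $S$ is periodic.

A nonzero table entry determines the sign of the corresponding $H_i$. For $2\le j\le N$, we have $H_j=-1/2$ if $\nu=j$ and the type is II ($j$ odd) or III ($j$ even). Otherwise $H_j\ge1/2$. We now check each type.

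- In type I, $H_B=-H_1=Z(\alpha_1)$. By Lemma 3, $H_1<0<H_B$ before an odd run, and $H_B<0<H_1$ before an even run.
- In type II, $H_A=-D(\alpha_1)$. If the run continues, $\nu$ is odd and is the next letter, so $H_\nu<0<H_A$ by (A.1). If the run has ended, $\nu$ is even and only $H_A$ is negative.
- In type III, $H_C=D(\alpha_1)$. Before a letter of the run, $\nu$ is even and equals that letter, so $H_\nu<0<H_C$. After the run, $\nu$ is odd and only $H_C$ is negative.
- In types IV and V, the only negative values are $H_B$ and $H_C$, respectively.

In every case the next neuron to be flipped has a negative margin and all others have positive margins.

*Condition (5).* If $i\notin\{i_k,i_{k+1}\}$, both terms of (5) are positive. Let $i=i_{k+1}$. If $2\le i\le N$, then $H_i(\boldsymbol\alpha^k)\ge1/2=-H_i(\boldsymbol\alpha^{k+1})$. Otherwise the types of $(\boldsymbol\alpha^k,\boldsymbol\alpha^{k+1})$ are:

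- (V, I) for $i=1$;
- (I, II) or (II, II) for $i=A$;
- (V, I), (II, IV) or (III, IV) for $i=B$;
- (IV, V) or (III, III) for $i=C$.

When the two types differ, the table entries sum to at least 3, while the two omitted terms total less than $8/3$ in absolute value. When the types agree, step $k$ is the last letter $j\ge2$ of a run, and $\nu$ increases from $j$ to $j+1$. Then (A.1) gives
$$H_i(\boldsymbol\alpha^k)+H_i(\boldsymbol\alpha^{k+1})>\tfrac43\,4^{-j}-\tfrac83\,4^{-j-1}>0.$$

*Length.* Let $q_j$ count the letters of $F_j$, with each letter 1 counted four times and each letter 2 five times. Then $m=2q_N$, where $q_1=4$, $q_2=9$ and $q_j=q_{j-1}+2q_{j-2}+1$ for $j\ge3$. Hence
$$q_j=\frac{7\cdot2^j}3-\frac12+\frac{(-1)^j}6=\left\lfloor\frac{7\cdot2^j}3\right\rfloor.$$

Finally, each vector of $S$ determines its successor through its unique negative margin. A repetition among $\boldsymbol\alpha^0,\dots,\boldsymbol\alpha^{m-1}$ would therefore make $S$ consist of at least two copies of a shorter cycle. This is impossible, because neuron $N$ is flipped exactly once in each direction. □

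### A.2. Proof of Theorem 4

We first assume that every neuron is flipped in $S$.

*Reduction to a positivity statement.* By (13), $\boldsymbol M_m(1,\boldsymbol y)\ge\boldsymbol 0$ for all $\boldsymbol y\ge\boldsymbol 0$, so $\boldsymbol M_m\ge\boldsymbol 0$. Row $i_{m-1}$ of this matrix is zero. Row 0, applied to $(1,\boldsymbol y)$, gives the exponential of the return time, so $(\boldsymbol M_m)_{00}>1$. Since $\dot x_i+x_i$ is bounded and $x_i$ must reach $[-1,1]$, the return time tends to infinity with $y_i$. Hence all of row 0 is positive.

Let $\boldsymbol M$ be obtained from $\boldsymbol M_m$ by deleting row and column $i_{m-1}$. It represents the return map on the face $y_{i_{m-1}}=0$, which every trajectory reaches after one round. Suppose that
$$\boldsymbol M^l\boldsymbol e_0>\boldsymbol 0\quad\text{for some }l\ge1.\tag{A.3}$$
Then $(\boldsymbol M^{l+1})_{ij}\ge(\boldsymbol M^l)_{i0}M_{0j}>0$, so $\boldsymbol M$ is primitive. We use the Perron–Frobenius theorem in the following form (Horn & Johnson, 2013, Chapter 8). If $\boldsymbol M$ is primitive with spectral radius $\varrho$, then for every nonzero $\boldsymbol v\ge\boldsymbol 0$ the vectors $\varrho^{-l}\boldsymbol M^l\boldsymbol v$ converge geometrically to a positive multiple of one fixed positive eigenvector. Dividing by the entry with index 0, we see that all sequences of return points converge geometrically to the same fixed point.

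In case (b), (A.3) holds with $l=1$.

*Case (a).* Let $\boldsymbol v^k=\boldsymbol M_k\boldsymbol e_0$ for all $k\ge0$, and put $T_k=v^k_{i_k}/c_k$. For $i\ne i_k$,
$$v_i^{k+1}=v_i^k+T_kh_i^k+(v_0^k+T_k)g_i^k.\tag{A.4}$$
All three terms are nonnegative by (12), and $v_0^k>0$. Note also that (12) forces $i_{k+1}\ne i_k$.

Take $k\ge m$ and a neuron $i\ne i_{k-1}$. Let $j\le k-2$ be the last step before $k$ that flips $i$, so that $h_i^{j+1}=d_j>0$. If $i_{j+2}\ne i$, then $h_i^{j+2}\ge0$. In that case $g_i^{j+1}>0$ by (10), and $v_i^k\ge v_i^{j+2}>0$. If $i_{j+2}=i$, then $j+2=k$ and $v_i^k\ge T_{k-1}d_j$. We have shown that
$$v_i^k=0\quad\Longrightarrow\quad i=i_k=i_{k-2}\ \text{ and }\ T_{k-1}=0.\tag{A.5}$$
If $T_{k-1}>0$ for some $k\ge m$, then $v_i^k>0$ for all $i\ne i_{k-1}$, and in particular $T_k>0$. This persists by induction and gives (A.3).

Otherwise $T_k=0$ for all $k\ge m$. By (A.5) and periodicity, $i_k=i_{k-2}$ for all $k$, so $n=2$. By (A.4) and periodicity, $\boldsymbol g^k=\boldsymbol 0$ for all $k$. Since $h^k_{i_{k+1}}=d_{k-1}$, it follows that
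$$\boldsymbol M=\begin{bmatrix}\mu&\varphi\\0&\chi\end{bmatrix},\qquad\mu=\prod_{k}E_k,\qquad\chi=\prod_{k}\frac{d_k}{c_k},\qquad\varphi>0,$$
where products run over one period. By (10), $\boldsymbol g^k=\boldsymbol 0$ means $d_{k-1}/c_{k+1}=\theta_k/(1-\theta_k)$. Therefore, for $p=1,2$,
$$\prod_{k:\,i_k\ne p}\frac{d_k}{c_k}=\prod_{k:\,i_k=p}\frac{\theta_k}{1-\theta_k}.\tag{A.6}$$
If both diagonal weights were at least 2, the left-hand side would exceed 1, and by Lemma 2 the right-hand side would not. So $w_{pp}<2$ for some $p$. For this $p$, Lemma 2 and (A.6) give
$$\chi\le\prod_{k:\,i_k=p}E_k<\mu.$$
The iterates of the return map $y\mapsto\chi y/(\mu+\varphi y)$ thus converge geometrically to 0.

*Neurons that are never flipped.* Their outputs are constant and can be absorbed into the biases. The remaining neurons form an RNN that inherits (a) or (b), so their return points converge as above. If neuron $i$ is never flipped, column $i$ of every $\boldsymbol P_k$ and $\boldsymbol Q_k$ is $\boldsymbol e_i$. The return map then acts by $y_i\mapsto(y_i+\xi)/\zeta$, where $\xi$ and $\zeta\ge(\boldsymbol M_m)_{00}>1$ are affine functions of the coordinates of the flipped neurons. These coefficients converge geometrically to limits independent of the initial point, and hence so does $y_i$.

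In every case, the return points converge to one fixed point and the return times converge to its return time. The trajectory through that point is periodic and nonconstant. By continuous dependence on initial conditions, every trajectory starting in $\mathcal R_{\boldsymbol\alpha^0}$ converges to it. □
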